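\documentclass{article}
\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\gra}{gra}

\title{A note on the optimal last-iterate exponents of the Bregman primal-dual hybrid gradient algorithm for monotone inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We strengthen the ergodic convergence theorem of~\cite{nur} for the Bregman primal-dual hybrid gradient (PDHG) algorithm to a statement about the iterates, and we determine their worst-case rate $N^{-\gamma}$ in dimension $d$ for smooth strongly convex kernels. With $m=\lfloor d/2\rfloor$, the optimal exponent over all monotone inclusions satisfies $2^{-m}\le\gamma\le 32\cdot2^{-m}$. Over skew inclusions it is exactly $1/F_{m+2}$ for $d\ge2$, where $F_k$ are the Fibonacci numbers.
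\end{abstract}

\section{Introduction}

Let $A$ and $B$ be maximally monotone operators on real Hilbert spaces $\Hh_1$ and $\Hh_2$, and let $C:\Hh_1\to\Hh_2$ be linear, bounded and non-zero. We study the primal-dual inclusion
\begin{equation}\label{main}
\text{find }(x,y)\in\Hh_1\times\Hh_2\text{ such that }-C^*y\in Ax,\quad y\in B(Cx).
\end{equation}

For subdifferentials, \eqref{main} is a saddle point problem. The PDHG algorithm for it was analyzed in~\cite{cp11}, and its Bregman version in~\cite{cp16}. Weak convergence of the Euclidean version for general $A,B$ is proved in~\cite{vu}. The main theorem of Nurbekyan~\cite{nur} treats the Bregman version for general $A,B$: the averages of the iterates are bounded, and their weak limits solve~\eqref{main}.

The algorithm is a Bregman proximal point method~\cite{hy,jv}, whose qualitative theory is developed in~\cite{eck,bbc,bc}. For quadratic kernels the residual of the $N$-th iterate is $O(N^{-1/2})$ in every dimension, and a planar rotation is a worst case~\cite{bl,gy,ly}. That proof uses the nonexpansiveness of the iteration, which is lost for other kernels. For related Bregman methods, local last-iterate rates hold under a second-order condition~\cite{aimm}. For optimistic multiplicative weights, whose kernel is singular at the boundary, there is no uniform last-iterate rate~\cite{cai}, and the best-iterate exponent decays at least exponentially with the dimension~\cite{relay}.

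We first show, under the hypotheses of~\cite{nur}, that no averaging is needed (Theorem~\ref{weak}). Our main results concern the speed of the iterates when the kernels have Lipschitz gradients. Theorems~\ref{upper} and~\ref{lower} determine the optimal exponent over all monotone inclusions up to a factor of $32$, for every dimension and every condition number larger than one. We do not find its exact value for $d\ge4$. For skew inclusions, which include bilinear games with equality constraints, we find it exactly:
\[
\tfrac12,\ \tfrac13,\ \tfrac15,\ \tfrac18,\ \tfrac1{13},\dots\qquad\text{for}\qquad \lfloor d/2\rfloor=1,2,3,4,5,\dots
\]

Several ideas come from mechanics. The bound for skew inclusions rests on the classical adiabatic invariance of the action~\cite{arn}. The examples pass energy along a chain of oscillators, in the spirit of the resonant cascade of~\cite{ckstt}, by means of an Otto cycle. A different relay of blocks is used in~\cite{relay}.

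\section{Notation and hypotheses}

As in~\cite{nur}, the kernels $\psi_i:\Hh_i\to\mathbb R$ are convex and continuously Fr\'echet differentiable. For $z=(x,y)$ put
\[
\Psi(z)=\psi_1(x)+\psi_2(y)-\la Cx,y\ra,\qquad D(z,z')=\Psi(z)-\Psi(z')-\la\nabla\Psi(z'),z-z'\ra .
\]
The step-size hypothesis of~\cite{nur}, which we always assume, is that $D(z,z')\ge\alpha\|z-z'\|^2$ for some $\alpha>0$. We use the three-point identity
\begin{equation}\label{three}
D(z,z'')-D(z,z')=D(z',z'')+\la\nabla\Psi(z'')-\nabla\Psi(z'),z'-z\ra .
\end{equation}
The operator $\M z=(Ax+C^*y)\times(B^{-1}y-Cx)$ is maximally monotone, and its zeros are the solutions of~\eqref{main}. We fix a zero $z^*$, assumed to exist, and measure accuracy by $\res(z)=\operatorname{dist}(0,\M z)$. For rates we add the following hypothesis.
\begin{itemize}
\item[(H)] $\nabla\Psi$ is $L$-Lipschitz, and the affine hull of $\operatorname{dom}\M$ has dimension at most $d$.
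\end{itemize}
The second condition holds when $\dim\Hh_1+\dim\Hh_2\le d$. We write $\kappa=L/(2\alpha)$ and $m=\lfloor d/2\rfloor$. We call~\eqref{main} \emph{skew} if $\la w-w',z-z'\ra=0$ for all $(z,w),(z',w')\in\gra\M$. Finally, $F_1=F_2=1$ and $F_{k+2}=F_{k+1}+F_k$.

\section{The algorithm and its convergence}

The iteration is
\begin{equation}\label{alg}
\begin{cases}
x^{n+1}=(\nabla\psi_1+A)^{-1}\big(\nabla\psi_1(x^n)-C^*y^n\big),\\
y^{n+1}=(\nabla\psi_2+B^{-1})^{-1}\big(\nabla\psi_2(y^n)+C(2x^{n+1}-x^n)\big),
\end{cases}
\end{equation}
with the step sizes included in the kernels. It is well defined by~\cite[Lemma 1]{nur} and strong convexity. As in~\cite{hy,jv}, it can be written for $z^n=(x^n,y^n)$ as
\begin{equation}\label{ppa}
\nabla\Psi(z^{n-1})-\nabla\Psi(z^n)\in\M z^n .
\end{equation}
Set $R=(D(z^*,z^0)/\alpha)^{1/2}$.

\begin{theorem}\label{weak}
We have $\|z^n-z^*\|\le R$ for all $n$. Every weak cluster point of $(z^n)$, and of its averages, solves~\eqref{main}.
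\end{theorem}

\begin{proof}
For $(z,w)\in\gra\M$, monotonicity, \eqref{three} and~\eqref{ppa} give
\begin{equation}\label{fejer}
\la w,z^n-z\ra\le D(z,z^{n-1})-D(z,z^n)-D(z^n,z^{n-1}).
\end{equation}
Taking $(z,w)=(z^*,0)$ yields $D(z^*,z^n)\le D(z^*,z^0)$ and $z^n-z^{n-1}\to0$. Next,
\[
0\le D(z^*+h,z^n)=D(z^*,z^n)+\Psi(z^*+h)-\Psi(z^*)-\la\nabla\Psi(z^n),h\ra .
\]
Since $\Psi$ is bounded near $z^*$, the gradients $\nabla\Psi(z^n)$ are bounded. The same identity then shows that $K_z=\sup_nD(z,z^n)<\infty$ for every $z$.

Let $z^{n_k}\rightharpoonup\bar z$, so that $z^{n_k+i}\rightharpoonup\bar z$ for each fixed $i$. Summing~\eqref{fejer} over $n_k<n\le n_k+T$ and letting $k\to\infty$ gives $T\la w,\bar z-z\ra\le K_z$ for every $T$. Hence $\la w,\bar z-z\ra\le0$, and $0\in\M\bar z$ by maximality. We have also shown that $\limsup_n\la w,z^n-z\ra\le0$. This inequality passes to the averages, and maximality applies again.
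\end{proof}

\begin{theorem}\label{upper}
Assume {\rm(H)}. There is a constant $K=K(d,\kappa)$ such that, for all $N\ge1$,
\begin{itemize}
\item[(a)] $\res(z^N)\le KLR\,N^{-2^{-m}}$;
\item[(b)] $\res(z^N)\le KLR\,N^{-1/F_{m+2}}$ if~\eqref{main} is skew.
\end{itemize}
\end{theorem}

\begin{theorem}\label{lower}
Let $d\ge2$ and $\kappa_0>1$, and let either {\rm(a)} $\gamma=32\cdot2^{-m}$ or {\rm(b)} $\gamma>1/F_{m+2}$. There is $c>0$ such that, for every large $N$, some instance on $\mathbb R^{2m}\times\mathbb R$ satisfies {\rm(H)} with $\kappa\le\kappa_0$ and
\[
\res(z^N)\ge cLR\,N^{-\gamma}>0 .
\]
In case {\rm(b)} the instance is skew.
\end{theorem}

In particular, the optimal exponent over all inclusions is $1/2$ for $d=2,3$. For $d\ge36$ we have $F_{m+2}<2^{m-5}$, so skew problems are not the worst ones, in contrast with the Euclidean case.

We prepare the proof of Theorem~\ref{upper} with a reduction. By~\eqref{ppa}, $\res(z^N)\le L\|z^N-z^{N-1}\|$, so we may assume that $N$ is large and $R>0$. Restrict $\Psi$ to the affine hull of $\operatorname{dom}\M$, which contains $z^*,z^1,z^2,\dots$, and project the values of $\M$ on its direction space. We may take this space to be $\mathbb R^d$ with $d\ge1$. Rescale $\Psi$, and use $2R$ as the unit of length. Then $\Psi$ is $1$-strongly convex, $\nabla\Psi$ is $\kappa$-Lipschitz, and $z^*$ and the iterates lie in a set of diameter at most $1$.

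Now \emph{reverse time}: put $z_i=z^{N-i}$, and rename $N-1$ as $N$. With $p_i=\nabla\Psi(z_i)$ we have
\[
w_i:=p_{i+1}-p_i\in\M z_i\qquad(0\le i<N),
\]
and the task is to bound $|z_1-z_0|$.

\section{The rate for general inclusions}

We translate and add an affine function to $\Psi$, so that $z_0=p_0=0$ and $|z_i|\le1$. By~\eqref{three},
\begin{align}
D(z,z_{i+1})-D(z,z_i)&=D(z_i,z_{i+1})+\la w_i,z_i-z\ra,\label{step}\\
D(z,z_b)-D(z,z_a)&\le\kappa|z_a-z_b|\,|z-z_b|.\label{lip}
\end{align}
Let $\bar z_{a,b}$ be the average of $z_j$ over $a\le j<b$. By monotonicity and~\eqref{step},
$\la w_i,z_i-z_j\ra\ge\la w_j,z_i-z_j\ra\ge D(z_i,z_j)-D(z_i,z_{j+1})$. Averaging over $j$ and using~\eqref{lip} gives
\begin{equation}\label{avg}
\la w_i,z_i-\bar z_{a,b}\ra\ge-\frac{\kappa|z_a-z_b|\,|z_i-z_b|}{b-a}\qquad(0\le i<N).
\end{equation}

Fix the constants
\[
\eta=(16\kappa)^{-3},\quad\Gamma=33\kappa\eta^{-2},\quad Q=\lceil192\kappa d\,\Gamma^d\rceil,\quad\Lambda=144\kappa4^Q,\quad P=\lceil(9\kappa)^d\rceil ,
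\]
and note that $2^Q\ge128\kappa\eta^{-3}$. Let $\rho(t)=\max_{i\le t}|z_i|$ and $v(t)=\rho(t)/t$. A \emph{level} is a number $\lambda\in(2/N,v(1)]$. To a level we attach the largest power of two $t\le N$ with $v(t)\ge\lambda$, the radius $\rho=\rho(t)$, and an index $k\le t$ with $|z_k|=\rho$. Then $2t<N$ and $v(2t)<\lambda$, so
\[
\lambda\le v(t)<2\lambda,\qquad\rho(2t)<2\rho .
\]
Both $t$ and $\rho$ are nonincreasing in $\lambda$. The level is \emph{straight} if, for some integer $\ell\in[4^{-Q}t,t]$, we have $|z_j-z_k|\le\rho/(8\kappa)$ for all $k\le j<k+\ell$. Otherwise it is \emph{winding}, and then $t>4^Q$. We will show that winding levels are frequent, and that well separated ones occupy two dimensions each.

\begin{lemma}\label{straight}
If $\lambda,\Lambda\lambda,\dots,\Lambda^P\lambda$ are levels, then one of them is winding.
\end{lemma}

\begin{proof}
Consider a straight level with data $t,\rho,k,\ell$, and a level at least $\Lambda$ times larger with data $t',\rho',k'$. Put $e=z_k/\rho$, $e'=z_{k'}/\rho'$ and $\bar z=\bar z_{k,k+\ell}$. Sum~\eqref{step} over $i<k'$ and use~\eqref{avg}:
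\[
D(0,z_{k'})-\la p_{k'},\bar z\ra=D(\bar z,z_{k'})-D(\bar z,0)\ge-\frac{9\kappa\rho^2t'}{\ell}\ge-9\kappa4^Q\rho\rho'\frac{v(t)}{v(t')}\ge-\frac{\rho\rho'}8 .
\]
Since $|\bar z-z_k|\le\rho/(8\kappa)$, $|p_{k'}|\le\kappa\rho'$ and $\rho'\le\rho$, we obtain
\[
\la p_{k'},e\ra\le D(0,z_{k'})/\rho'+\rho'/4\le\la p_{k'},e'\ra-\rho'/4 .
\]
The last step uses $D(0,z_{k'})=\la p_{k'},z_{k'}\ra-D(z_{k'},0)$. Thus $|e-e'|\ge1/(4\kappa)$. By comparing volumes, at most $(1+8\kappa)^d\le P$ unit vectors can be pairwise this far apart.
\end{proof}

\begin{lemma}\label{points}
Consider a winding level, and let $T=2^{-q}t$ with $q\in\{1,\dots,Q\}$. There are three indices $j\in[k+T,k+2T)$ with $|w_j|\le\kappa2^Q\rho/\sqrt t$ whose points $z_j$ are pairwise at least $\eta\rho$ apart.
\end{lemma}

\begin{proof}
Summing~\eqref{step} at $z=\bar z_{0,2t}$ and using~\eqref{lip} and~\eqref{avg} gives $\sum_{i<2t}|z_{i+1}-z_i|^2\le32\kappa\rho^2$. Call $j\in[k+T,k+2T)$ \emph{good} if $|z_{j+1}-z_j|^2\le128\kappa\rho^2/(\eta T)$, and \emph{bad} otherwise. At most $\eta T/4$ indices are bad. Since $T\ge2^{-Q}t\ge2^Q$, a good index satisfies $|z_{j+1}-z_j|\le\eta\rho$ and the stated bound on $w_j$.

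As in the rising sun lemma, let the integer $b\in[k+T,k+2T]$ maximize $\frac\eta2(b-k-T)-\#\{\text{bad }j<b\}$. Then $b\ge k+3T/2$, and each interval $[a,b)$ with $a\ge k+T$ has a proportion at most $\eta/2$ of bad indices. In particular, $b-1$ is good.

Let $\delta\in\{2\eta\rho,23\kappa\eta\rho\}$. Let $a$ be the smallest good index such that $|z_j-z_b|\le\delta$ for all good $j\in[a,b)$. Then $a<b$, and $\bar z=\bar z_{a,b}$ satisfies $|\bar z-z_b|\le\delta+2\eta\rho\le2\delta$. Let $X$ be the maximum of $|z_i-\bar z|$ over the indices $i\ge0$ in $[a-3(b-a),a]$. Summing~\eqref{step} from a maximizing index to $a-1$ and using~\eqref{avg}, we get
\[
X^2/2\le D(\bar z,z_a)+3\kappa\delta(X+2\delta)\le\tfrac{21}2\kappa\delta^2+3\kappa\delta X .
\]
Hence $X\le9\kappa\delta$, and all these $z_i$ lie within $11\kappa\delta$ of $z_b$.

If no good index preceded $a$, we would have $a-k\le9T/8\le3(b-a)$. Then $|z_j-z_k|\le22\kappa\delta\le\rho/(8\kappa)$ on $[k,k+T]$, and the level would be straight. So there is a largest good index $a'<a$. The bound on bad indices in $[a'+1,b)$ gives $a-a'\le2(b-a)$. With the minimality of $a$, this yields $\delta<|z_{a'}-z_b|\le11\kappa\delta$. The two values of $\delta$ give two indices $a'$, and $b-1$ is the third.
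\end{proof}

\begin{lemma}\label{winding}
If $\lambda_1,\dots,\lambda_n$ are winding levels with $\lambda_{j+1}\ge\Lambda\sqrt{\lambda_j}$, then $2n\le d$.
\end{lemma}

\begin{proof}
Otherwise we may assume $n=m+1\le d$. Let $t_j,\rho_j,k_j$ be the data of $\lambda_j$, and let $c_j=\bar z_{0,2t_j}$. We successively choose triples of points $a_{j1},a_{j2},a_{j3}$ from Lemma~\ref{points}. The \emph{test points for $j$} are the $c_i$ with $i\le j$ and the $a_{ir}$ with $i<j$. A test point $z$ with first index $i$ satisfies
\[
\la w_l,z_l-z\ra\ge-4\kappa\rho_i\,v(t_j)\qquad(l<2t_j).
\]
For $c_i$ this follows from~\eqref{avg} and $v(t_i)\le v(t_j)$. For $a_{ir}$ it follows from monotonicity and $2^Q\rho_i/\sqrt{t_i}\le2^Q\sqrt{2\lambda_i}\le v(t_j)$.

By~\eqref{step}, the negative variation of $l\mapsto D(z,z_l)/(\rho_i\rho_j)$ on $[0,2t_j]$ is at most $8\kappa$. By~\eqref{lip}, its net increase is at most $8\kappa$. Its total variation is therefore at most $24\kappa$. There are at most $4d$ test points. Hence on one of the $Q$ windows $[k_j+T,k_j+2T]$ all these variations are at most $\theta:=\Gamma^{-d}/2$. We take the $j$-th triple from that window.

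For $\xi_j\in\mathbb R^3$ with coordinates summing to zero, the function
\[
f_j(z)=\rho_j^{-1}\sum_r\xi_{jr}D(z,a_{jr})
\]
is affine, with $|\nabla f_j|\le2\kappa|\xi_j|_1$. At a test point for $j$ with first index $i$ we have $|f_j|\le\theta\rho_i|\xi_j|_1$. Moreover, for some $r$ the two coordinates other than $\xi_{jr}$ have the same sign, allowing zero. For this $r$,
\[
|f_j(a_{jr})|\ge\eta^2\rho_j|\xi_j|_1/4 .
\]
Since $2n>d$, we can choose the $\xi_j$, not all zero, so that $\sum_jf_j$ is constant. Put $S_i=\sum_{j\le i}|\xi_j|_1$. Comparing the values of $\sum_jf_j$ at $a_{ir}$ and $c_i$ gives $\eta^2|\xi_i|_1/4\le8\kappa S_{i-1}+2\theta S_n$. Thus $S_i\le\Gamma S_{i-1}+(\Gamma-1)\theta S_n$, and $S_n\le\Gamma^n\theta S_n\le S_n/2$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}(a)]
Let $G_j=\Lambda^{2P+2}N^{-2^{-j}}$, and suppose $v(1)\ge G_m$. Lemma~\ref{straight} gives winding levels $\lambda_j\in[\Lambda^{-P}G_j,G_j]$ for $0\le j\le m$. They satisfy $\lambda_{j+1}\ge\Lambda\sqrt{G_j}\ge\Lambda\sqrt{\lambda_j}$, contrary to Lemma~\ref{winding}. Hence $|z_1-z_0|=v(1)<G_m$.
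\end{proof}

\section{The rate for skew inclusions}

In this section implied constants depend only on $d$ and $\kappa$, and we normalize $z^*=0$, $\Psi(0)=0$, $\nabla\Psi(0)=0$. Skewness gives $\la w,z'\ra=-\la w',z\ra$ on $\gra\M$, so $\M$ agrees with a skew-symmetric matrix $S$. The conjugate $H=\Psi^*$ is strongly convex with Lipschitz gradient, and
\[
w_i=Sz_i,\qquad z_i=\nabla H(p_i),\qquad H(p_{i+1})-H(p_i)\asymp|w_i|^2 .
\]
Write $\mathbb R^d=\mathbb C^m\times\mathbb R^{d-2m}$ so that $S$ multiplies the $k$-th plane by $\ii\omega_k$ and vanishes on the last factor. Order the frequencies as $\infty=\omega_0>\omega_1\ge\dots\ge\omega_m\ge\omega_{m+1}=0$.

For given $k$, split $p=(\xi,v,u)$ into the planes before $k$, the $k$-th plane, and the rest. Split $z=(z^\xi,z^v,z^u)$ likewise, and define
\[
G(v,u)=\min_\xi H(\xi,v,u),\qquad g(u)=\min_vG(v,u),\qquad e_k(i)=H(p_i)-g(u_i).
\]
The partial minimizers are Lipschitz, and $G,g$ are strongly convex with Lipschitz gradients. The number $\sqrt{e_k(i)}$ is comparable both to $|(z_i^\xi,z_i^v)|$ and to the distance from $(\xi_i,v_i)$ to the minimizer of $H(\cdot,\cdot,u_i)$. Also $e_k\le e_{k+1}\lesssim1$, and
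\begin{equation}\label{partial}
0\le H(p_i)-G(v_i,u_i)\lesssim|z_i^\xi|^2,\qquad|\nabla G(v_i,u_i)-(z_i^v,z_i^u)|\lesssim|z_i^\xi| .
\end{equation}
Put $T_k=\lfloor2^{k-m-1}N\rfloor$, $\bar\omega_k=\min\{\omega_k,1\}$, and
\[
\sigma_k=\max_{i\le T_k}\sqrt{e_k(i)},\qquad s_k=\max_{k\le l\le m}\bar\omega_l\sigma_l,\qquad s_{m+1}=0 .
\]
Then
\begin{equation}\label{speed}
|u_{i+1}-u_i|=|Sz_i^u|\lesssim s_{k+1}\quad(i<T_{k+1}),\qquad|z_1-z_0|\le|w_0|\lesssim s_1 .
\end{equation}
Indeed, a plane with $\omega_l\le1$ moves by $O(\omega_l\sigma_l)$ per step. If $l$ is the last index with $\omega_l>1$, the first $l$ planes stay within $O(\sigma_l)$ of a Lipschitz function of the remaining coordinates.

\begin{lemma}\label{adiabatic}
If $\omega_k>0$, then $\bar\omega_k\sigma_k\lesssim N^{-1/2}+s_{k+1}/\min\{\omega_{k-1},\bar\omega_k^{1/2}\}$.
\end{lemma}

\begin{proof}
Write $\omega=\omega_k$, $\Omega=\omega_{k-1}$, $\eps=s_{k+1}$ and $e=e_k$. All times below are at most $T_{k+1}$. Since $\la z_i^u,Sz_i^u\ra=0$ and $|\nabla g(u_i)-z_i^u|\lesssim\sqrt{e(i)}$, we have
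\begin{equation}\label{crude}
e(i+1)-e(i)=H(p_{i+1})-H(p_i)+O\big(\eps\sqrt{e(i)}+\eps^2\big),\qquad|w_i|^2\gtrsim\omega^2e(i).
\end{equation}
We claim that there are a quantity $I(i)\asymp e(i)$ and constants $c,\eta>0$ with the following property. Whenever $\sigma=\sqrt{e(i)}>0$ satisfies
\begin{equation}\label{large}
\eps\le\eta\,\bar\omega\sigma\min\{\Omega,\bar\omega^{1/2}\},
\end{equation}
$I$ grows by a factor at least $1+c\bar\omega$ over a block of $\ell\asymp1/\bar\omega$ steps starting at $i$.

The claim implies the lemma. If~\eqref{large} holds at a time $i\le T_k$ with a sufficiently small multiple of $\eta$, then it holds at the start of every subsequent block up to time $T_{k+1}$. Hence $\sigma^2\exp(c'\bar\omega^2N)\lesssim1$, and $\bar\omega\sigma\lesssim N^{-1/2}$.

For $\omega\ge1$ the claim follows from~\eqref{crude} with $I=e$ and $\ell=1$. For $\omega<1$ we use the action
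\[
I(i)=\operatorname{area}\{v:G(v,u_i)\le H(p_i)\}.
\]
Relabel the starting time as $0$, and let $E=H(p_0)$. Use polar coordinates centered at the minimizer of $G(\cdot,u_0)$. The curve $\Sigma=\{G(\cdot,u_0)=E\}$ has radius $\varrho(\theta)\asymp\sigma$, and on it the radial derivative of $G$ is $\mu(\theta)\asymp\sigma$. The flow $\dot v=\ii\nabla_vG(v,u_0)$ traverses $\Sigma$ with $\dot\theta=\mu/\varrho$, so its period is $\tau=\int_0^{2\pi}\varrho/\mu\,d\theta\asymp1$. This integral is also the derivative of the area with respect to the level. The same computation applies at every level and every $u$, so $I\asymp e$.

Let $a$ be the time average of $\nabla_uG(\cdot,u_0)$ along this flow, and set
\[
\ell=\lceil\tau/\omega\rceil,\qquad W=\sum_{i<\ell}|w_i|^2,\qquad x=\eps\ell\lesssim\eta\sigma .
\]
For small $\eta$, induction in~\eqref{crude} gives $e(i)\asymp\sigma^2+H(p_i)-E$ for $i\le\ell$. In particular, $W\gtrsim\ell\omega^2\sigma^2$. If $W/\sigma^2$ exceeds a suitable constant, then $I(\ell)\ge2I(0)$. We may therefore assume $e(i)\asymp\sigma^2$ for $i\le\ell$. Then, for $v$ within $O(\sigma)$ of the center,
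\begin{equation}\label{work}
\la\nabla_uG(v,u_0),u_i-u_0\ra=\sum_{j<i}\la\nabla_uG(v,u_0)-z_j^u,Sz_j^u\ra=O(\sigma x).
\end{equation}

Let $q(\theta)$ be the left side of~\eqref{work} for $i=\ell$ and $v\in\Sigma$. By Taylor's formula, for a sufficiently large constant $K_1$, the convex set $\{G(\cdot,u_\ell)\le E\}$ contains the center and the curve of radius $\varrho-(q+K_1x^2)/\mu$. Its area is thus at least $I(0)-\int\varrho q/\mu\,d\theta-O(x^2)$. Raising the level from $E$ to $H(p_\ell)$ gives
\begin{equation}\label{area}
I(\ell)-I(0)\ge c_1W-\tau\la a,u_\ell-u_0\ra-O(x^2),\qquad c_1>0 .
\end{equation}

It remains to bound the middle term. Put
\[
\delta=\omega\sum_{i<\ell}|z_i^\xi|+x+\omega\sigma+W/\sigma .
\]
By convexity along rays, \eqref{partial} and~\eqref{work},
\[
\sigma\operatorname{dist}(v_i,\Sigma)\lesssim|G(v_i,u_0)-E|\lesssim|z_i^\xi|^2+\sigma x+W .
\]
So $\operatorname{dist}(v_i,\Sigma)\lesssim\delta$ at an index $i<\ell$ minimizing $|z_i^\xi|$. By~\eqref{partial}, the piecewise linear interpolation of $(v_i)$ solves $\dot v=\ii\omega\nabla_vG(v,u_0)$ up to an error whose integral over $[0,\ell]$ is $O(\delta)$. Since $\omega\ell\lesssim1$, Gr\"onwall's inequality keeps it within $O(\delta)$ of an exact solution on $\Sigma$. Comparing the sum with the integral over one period gives $\sum_{i<\ell}z_i^u=\ell a+O(\ell\delta)$.

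Now $u_\ell-u_0=S\sum_{i<\ell}z_i^u$ and $\la a,Sa\ra=0$. Also $|Sa|\lesssim|Sz_0^u|+\omega_{k+1}\sigma\lesssim\eps$, because $e_k\le e_{k+1}$. Therefore $|\la a,u_\ell-u_0\ra|\lesssim x\delta$. With $r=\sqrt{W/\ell}\gtrsim\omega\sigma$ and $|z_i^\xi|\le|w_i|/\Omega$, condition~\eqref{large} yields
\[
x^2\le x\delta\lesssim\ell\Big(\frac{\eps r}\Omega+\frac{\eps^2}\omega+\eps r\Big)+\frac{xW}\sigma\lesssim\eta W .
\]
For small $\eta$, \eqref{area} gives $I(\ell)-I(0)\gtrsim W\gtrsim\omega I(0)$, as claimed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}(b)]
We may assume $s_1=\zeta^2$ with $0<\zeta\lesssim1$. Since $s_k\lesssim\bar\omega_k$, Lemma~\ref{adiabatic} shows that for each $k\le m$
\[
s_k\lesssim N^{-1/2}\qquad\text{or}\qquad s_{k+1}\gtrsim s_k\min\{s_{k-1},s_k^{1/2}\},
\]
where $s_0=\infty$. As long as the second alternative holds, induction gives $s_k\gtrsim\zeta^{F_{k+2}}$, because $F_{k+2}\le2F_{k+1}$. Since $s_{m+1}=0$, the first alternative occurs for some first $k\le m$. Then $\zeta^{F_{m+2}}\lesssim s_k\lesssim N^{-1/2}$, and~\eqref{speed} finishes the proof.
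\end{proof}

\section{Optimality of the rates}

We keep time reversed. We first prescribe the points $p_t$, and then construct a kernel and an operator that generate them.

The space is $\mathbb C^m$. Its \emph{main} planes are numbered $1,\dots,J$, and any other planes have indices $\le0$. Let $\lambda$ be a large integer; implied constants are now independent of $\lambda$. The data are a frequency $\omega_1\le\lambda^{-14}$, integers $n_j\ge\lambda$, and \emph{helper} planes $\pi(j)<j$, for $1\le j<J$. The numbers $\omega_1$ and $n_j$ are fixed integer powers of $\lambda$, and we require
\begin{equation}\label{freq}
\omega_{j+1}=\lambda^4n_j\omega_j^2,\qquad\Omega_j:=n_j\omega_j\le\lambda^{-14}.
\end{equation}
We also allow a \emph{direct start}, in which $n_1=\omega_1^{-1/2}$ and there is no plane $\pi(1)$. Let $S_j$ multiply each plane $l\ge j$ by $\ii\omega_l$, the plane $\pi(j)$, if there is one, by $\ii\Omega_j$, and the other planes by zero.

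\paragraph{The orbit.} Time is divided into periods $1,\dots,J$. In period $j$, the component of $p_t$ in a plane $l\ge j$ is $r_l(t)e^{\ii\omega_lt}$, where
\[
r_l(0)=1,\qquad r_l(t+1)=(1+\omega_l^2/2)\,r_l(t)+\Delta_l(t).
\]
All other components vanish, except possibly that of the helper. The period begins with a \emph{wait}, during which the helper and all $\Delta_l$ are zero. For $j=J$ the wait lasts until $|p_t|^2\ge2J$, and the orbit ends there. For $j<J$ it lasts until $|p_t|^2\ge J+j-1$. It is followed by a \emph{transfer}, which empties plane $j$ into plane $j+1$. Only $\Delta_j$ and $\Delta_{j+1}$ are then non-zero.

Write $\omega=\omega_j$, $\eps=\omega_{j+1}$, $n=n_j$, $\Omega=\Omega_j$ and $k=\omega/\eps\ge\lambda^{10}$. Denote the coordinates in the planes $\pi(j),j,j+1$ by $\xi,v,u$, and their arguments by $\theta_\xi,\theta_v,\theta_u$. In a direct start, the first transfer is
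\[
\Delta_1=-\lambda\omega^2r_1,\qquad\Delta_2=\lambda\omega^2r_1^2/r_2 .
\]
For all other transfers, fix smooth $2\pi$-periodic functions $g,\varphi$ with values in $[0,1]$ such that
\begin{itemize}
\item $g=0$ on $[-2,-1]$, $g=1$ on $[1,2]$, $g'\ge0$ on $[-1,1]$, and $\int_{-1}^1g=1$;
\item $\varphi=0$ on $[-1,1]$, and $\varphi=1$ on $[2,2\pi-2]$.
\end{itemize}
Put $b=1-g/\lambda$, and let $\beta\in[-\pi,\pi)$ be the residue of $n\eps t$ modulo $2\pi$. A \emph{cycle} is one sweep of $\beta$ through this interval. We prolong the wait to the start of a cycle. In a cycle starting at $t_0$, put $a=r_j(t_0)/(\lambda n)$ and
\begin{gather*}
\xi=a\exp\Big(-\lambda\varphi(\beta)+\ii k\Big(\beta-\frac1\lambda\int_{-1}^\beta g\Big)\Big)\ \text{ if }|\beta|\le2,\qquad\xi=0\ \text{ otherwise},\\
\Delta_j=\frac{n\eps\lambda\,b(\beta)\varphi'(\beta)|\xi|^2}{r_j},\qquad\Delta_{j+1}=\frac{n\eps\,g'(\beta)|\xi|^2}{2\lambda r_{j+1}}\ge0 .
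\end{gather*}
Thus the helper is charged at one frequency and discharged at a lower one.

We have $|\Delta_j|\lesssim\eps r_j/(\lambda n)$, so $r_j$ varies by a factor $1+O(1/\lambda)$ within a cycle. Over a cycle, $\sum2r_j\Delta_j$ and $\sum2r_{j+1}\Delta_{j+1}$ are Riemann sums, of mesh $n\eps\le\lambda^{-10}$, for
\[
-a^2\int_{-2}^2b\,(e^{-2\lambda\varphi})'\,d\beta=-\frac{a^2}\lambda(1-e^{-2\lambda})\qquad\text{and}\qquad\frac{a^2}\lambda\int_{-1}^1g'\,d\beta=\frac{a^2}\lambda .
\]
By~\eqref{freq}, the terms $\omega^2r_j^2+\Delta_j^2+\Delta_{j+1}^2$ sum to $O(a^2/\lambda^2)$ over a cycle. Hence $r_j^2$ loses $(1+O(1/\lambda))a^2/\lambda$ per cycle. Apart from its own growth factor, $r_{j+1}^2$ gains the same amount, with the same relative error.

In both kinds of transfer, then, $r_j$ decays exponentially at a rate $\asymp\lambda\omega^2$ per step. We stop when $r_j\le\omega^4$, at the end of a cycle if there are cycles. The period closes with one waiting step in which $r_j$ is reset to zero. The transfer takes $O(\omega^{-2}\lambda^{-1}\log\lambda)$ steps, so the growth factors of the planes $l>j$ accumulate to $1+O(1/\lambda)$. It follows that
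\begin{equation}\label{clock}
|p_t|^2=J+j-1+O(1/\lambda)\quad\text{during transfer }j .
\end{equation}
The orbit is therefore bounded. For $j\ge2$ and for $j=J$, the wait in period $j$ lasts $\gtrsim\omega_j^{-2}$ steps. Also $r_l\ge1$ in period $j$ for all $l>j$.

Put $w_t=p_{t+1}-p_t$. In period $j$, let $\hat z_t$ be the solution of $S_j\hat z_t=w_t$ in the range of $S_j$.

\begin{lemma}\label{kernel}
If $|z_t-\hat z_t|\lesssim|w_t|/\lambda$ for all $t$, then there is a function $H$ on $\mathbb C^m$ such that $\nabla H-\mathrm{Id}$ is $O(1/\lambda)$-Lipschitz and $\nabla H(p_t)=z_t$ for all $t$. Moreover, $z_t=p_t+O(1/\lambda)$.
\end{lemma}

\begin{proof}
\emph{An approximate solution.} Let $\chi$ be smooth, equal to $1$ on $[-1,1]$, and zero outside $[-2,2]$. For transfer $j$, put $\chi_j(p)=\chi\big(4(|p|^2-J-j+1)\big)\big(1-\chi(4|u|)\big)$ and
\[
h_j(p)=\chi_j(p)\,\chi\Big(\frac{n|\xi|}{|v|}\Big)\frac{|\xi|^2}2\Big[-\frac{g(n\theta_u)}\lambda+\frac{\lambda\varphi'(n\theta_u)}k\sin\big(2\theta_\xi-2n\,b(n\theta_u)\,\theta_v\big)\Big],
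\]
with $h_j=0$ where $\xi vu=0$. This is well defined, since $nb$ is a locally constant integer on the support of $\varphi'$. On the support of $h_j$ we have $n\lesssim n/|v|\lesssim1/|\xi|$ and $|u|\gtrsim1$. So, where $\xi\ne0$, the derivatives of order $r\le2$ are $O(|\xi|^{2-r}/\lambda)$. Thus $\nabla h_j$ is $O(1/\lambda)$-Lipschitz and vanishes where $\xi=0$. For a direct start, take instead
\[
h_1(p)=\chi_1(p)\,\lambda\omega|v|^2\sin(\theta_v-k\theta_u).
\]
Its gradient has Lipschitz constant $O(\lambda\omega k^2)=O(\lambda^{-7})$ and vanishes where $v=0$.

Let $H_0=|p|^2/2+\sum_jh_j$. During a wait all $\nabla h_l(p_t)$ vanish: either the cutoff $\chi_l$ is zero nearby, or the coordinate just mentioned is zero. During transfer $j$, by~\eqref{clock}, only $h_j$ contributes, and its cutoffs equal $1$ near $p_t$. The argument of the sine vanishes modulo $2\pi$ whenever that term is present; here we use $\omega=k\eps$ and $\lambda\mid k$. Differentiation gives, except at the reset step,
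\[
\ii\omega_l\nabla_lH_0(p_t)=(\ii\omega_lr_l+\Delta_l)e^{\ii\omega_lt}\quad(l\ge j),\qquad\nabla_\xi H_0(p_t)=(b+\ii\lambda\varphi'/k)\,\xi .
\]

In period $j$ let $s_t=\omega_jr_j(t)+\omega_{j+1}$, with $\omega_{J+1}=0$. We claim that
\begin{equation}\label{error}
|w_t|\asymp s_t,\qquad|\hat z_t-\nabla H_0(p_t)|\lesssim s_t/\lambda .
\end{equation}
In a plane $l\ge j$, expanding $e^{\ii\omega_l}$ shows that the error is $O(\omega_l^2r_l+|\Delta_l|)$, and $|\Delta_l|\lesssim\eps/\lambda$. For real $t$, the formula for $\xi$ solves $\dot\xi=\ii\Omega(b+\ii\lambda\varphi'/k)\xi$, and $|\ddot\xi|\lesssim\Omega^2a$. So the error in the helper plane is $O(\Omega a)=O(\omega r_j/\lambda)$. Truncation at $|\beta|=2$ adds $O(e^{-\lambda/2}/\Omega)$, and the reset adds $O(\omega^3)$. This proves the second estimate. The first follows from the same expansions.

\emph{Separation of the orbit.} Since $\la\hat z_t,w_t\ra=0$, \eqref{error} and Taylor's formula give $H_0(p_{t+1})-H_0(p_t)\asymp s_t^2$. Let $t<t'$, with $t$ in period $j<J$. Then $s_{t'}\lesssim s_t$, and we claim that $|p_t-p_{t'}|\gtrsim s_t$.
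\begin{itemize}
\item If $t'-t\le1/\omega$, the rotations of $v$ and $u$ give a distance $\gtrsim\omega r_j(t)+\eps$.
\item If $1/\omega<t'-t\le1/\eps$, the rotation of $u$ gives a distance $\gtrsim\eps/\omega\ge\omega$.
\item If $t'-t>1/\eps$, we use that $s$ stays $\gtrsim s_t$ for $1/\eps$ steps. This holds because $|\Delta_j|\lesssim\eps r_j/\lambda$, because $\omega r_j\le\eps$ at the reset, and because the next wait is long. Hence $H_0(p_{t'})-H_0(p_t)\gtrsim s_t^2/\eps\ge s_t$, and $H_0$ is Lipschitz on bounded sets.
\end{itemize}
For $j=J$, use the rotation of plane $J$ if $t'-t\le1/\omega_J$, and the growth of $H_0$ otherwise.

\emph{Correction.} For a small constant $c>0$, the balls of radius $2cs_t$ about the points $p_t$ are disjoint. By~\eqref{error}, the function
\[
H(p)=H_0(p)+\sum_t\la z_t-\nabla H_0(p_t),p-p_t\ra\,\chi\Big(\frac{|p-p_t|}{cs_t}\Big)
\]
has the required properties. The last assertion follows from~\eqref{error} and $|\nabla h_j|\lesssim1/\lambda$.
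\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Suppose that $(z_t)$ is as in Lemma~\ref{kernel}, and that a maximally monotone $A$ satisfies $0\in A0$ and $w_t\in Az_t$ for all $t$. Take
\[
\Hh_1=\mathbb C^m,\quad\Hh_2=\mathbb R,\quad B=0,\quad\psi_1=H^*,\quad\psi_2(y)=y^2/2,\quad\|C\|=1/\lambda .
\]
Then (H) holds, $z^*=0$ is a solution, and $L,\kappa\to1$ as $\lambda\to\infty$. For $N\le c\,\omega_J^{-2}$, the iterates of~\eqref{alg} started at $(z_N,0)$ are $(z_{N-n},0)$, and $R\lesssim1$.

Let $t=\lfloor3\pi/(2\omega_1)\rfloor$. Up to $O(1/\lambda)$, the components of $z_0$ and $z_t$ in plane $1$ are $1$ and $-\ii$, and $w_t/\omega_1$ is the unit vector $1$ of that plane. Hence every $w\in Az_0$ satisfies $\la w,z_0-z_t\ra\ge\la w_t,z_0-z_t\ra\ge\omega_1/2$, and so $\res(z^N)\gtrsim\omega_1$. Write $\omega_j=\lambda^{-f_j}$, and take the least $\lambda$ with $N\le c\,\omega_J^{-2}$. Then
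\begin{equation}\label{rate}
\res(z^N)\gtrsim N^{-f_1/(2f_J)} .
\end{equation}
It remains to choose the data and $A$.

\emph{Case (b).} Let $J=m$, and use a direct start with $f_1=2K$ for a large integer $K$. For $j\ge2$ take $\pi(j)=j-1$ and $n_j=\omega_{j-1}/\omega_j$. Then $\Omega_j=\omega_{j-1}$, so each $S_j$ agrees on its range with the single skew operator $A=\operatorname{diag}(\ii\omega_l)$. Take $z_t=\hat z_t$. With $f_0=K$, relation~\eqref{freq} reads $f_{j+1}=f_j+f_{j-1}-4$. Thus $f_m/K\to F_{m+2}$ as $K\to\infty$, and the exponent in~\eqref{rate} tends to $1/F_{m+2}$.

\emph{Case (a).} For $m\le5$ this follows from (b). Otherwise let $J=m-4$ and $f_1=40$. We now reuse planes at different frequencies. Set $\pi(j)=j-4$ and $n_j=\lambda$ for $j\le4$, and
\[
\pi(2i+3)=\pi(i),\qquad\pi(2i+4)=i,\qquad n_{2i+3}=n_{2i+4}=\omega_i^{-4}\qquad(i\ge1).
\]
Induction in $f_{j+1}=2f_j-4-\log_\lambda n_j$ gives
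\[
20\ \ge\ 2^{-j}f_j\ \ge\ 20-\frac52-\sum_{i\ge1}80\cdot2^i\,(2^{-2i-4}+2^{-2i-5})=10 .
\]
These bounds imply $\Omega_j\le\lambda^{-14}$ and $f_1/(2f_J)\le2^{1-J}=32\cdot2^{-m}$.

A small friction term makes the different $S_j$ compatible. Let $\Pi$ be the projection of $\mathbb C$ on the disc of radius $1/2$. Let $\Phi$ act as $(\omega_l^2/\lambda)(\mathrm{Id}-\Pi)$ on each main plane $l$, and as zero on the other planes. The map $\Phi$ is monotone. In period $j$ we solve
\[
S_jz_t+\Phi(z_t)=w_t
\]
plane by plane. For $l\ge j$, the contraction principle gives a solution within $O(|w_t|/\lambda)$ of the component of $\hat z_t$. In the other planes we keep the component of $\hat z_t$. It is $O(1/(\lambda n_j))$ for the helper and zero otherwise, so $\Phi$ vanishes there. Thus Lemma~\ref{kernel} applies.

We check that the pairs $(z_t,w_t)$, together with $(0,0)$, form a monotone set. Clearly $\la w_t,z_t\ra\ge0$. For $t$ in period $i$ and $t'$ in period $j\ge i$,
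\[
\la w_t-w_{t'},z_t-z_{t'}\ra=\la\Phi(z_t)-\Phi(z_{t'}),z_t-z_{t'}\ra+\la(S_j-S_i)z_t,z_{t'}\ra .
\]
The last term vanishes if $i=j$. Otherwise only the plane $\pi(j)$ contributes to it. If $j\le4$, that plane has not been used before. If $j\ge5$, its last previous use was in period $i_0=\lfloor(j-3)/2\rfloor$. So we may assume $i\le i_0$, and the last term is $O(1/(\lambda n_j))=O(\omega_i^4/\lambda)$.

In plane $i+1<j$, the component of $z_t$ has modulus at least $3/4$, and that of $z_{t'}$ has modulus at most $1/2$. Since $\mathrm{Id}-\Pi$ is firmly nonexpansive, the first term is at least $\omega_{i+1}^2/(16\lambda)\ge\lambda^7\omega_i^4/16$. It dominates the last term for large $\lambda$. We take for $A$ any maximally monotone extension of this set, and~\eqref{rate} completes the proof.
\end{proof}

\end{document}
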